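\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,bm}

\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\beta}^t}
\newcommand{\bh}{\hat{\bm{\beta}}}
\newcommand{\Cn}{{\cal C}_n}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newtheorem{thm}{Theorem}[section]

\begin{document}

\begin{center}
{\large\bf A short proof of consistency for\\[0.1in]
sparse maximum likelihood estimation}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract:} The constrained minimum criterion selects the
smallest regression model whose fit lies in a likelihood ratio confidence
region. Tsao proved, under three assumptions, that it is consistent for both
estimation and selection. We obtain both conclusions from one deterministic
inequality. Whenever the region covers the true parameter, the estimation
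error bounds a fixed multiple of the indicator of a wrong selection, and is
itself at most twice the radius of the region. The proof uses only two of the
three assumptions, and needs no preliminary theorem or division into cases.
The same observations give Tsao's theorem on the composition of models of
maximum likelihood.

\section{Introduction}

A model selection criterion has to weigh fit against size. The criteria of
Akaike (1974) and Schwarz (1978) do so by penalizing the log-likelihood. The
constrained minimum criterion (CMC) instead minimizes size subject to passing
a likelihood ratio test. Tsao (2021) introduced it for Gaussian linear models
and proved its consistency there. Tsao (2024a) extended it to general
regression models at a fixed test level $\alpha$, with an asymptotic lower
bound of $1-\alpha$ on the probability of a correct selection. Tsao (2024b)
let the level tend to zero and proved estimation and selection consistency in
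the general setting. That proof passes through two lemmas on the confidence
region and a theorem on the best-fitting models of each size, and ends with an
analysis of two cases.

Minimizing complexity over a confidence region is an older idea. Donoho (1988)
used it to obtain lower confidence bounds for semicontinuous functionals, such
as the number of terms in a model. It also underlies the stability analysis of
sparsest representations by Donoho, Elad and Temlyakov (2006) and the sparsest
solution in a high confidence set of Fan (2014). The common principle is that
a feasible true parameter is a competitor in the minimization, so the
minimizer is no more complex than the truth and satisfies the same constraint.
We borrow this principle. Our contribution is to show that it reduces the
consistency theorem of Tsao (2024b) to the single inequality (\ref{main})
below, and that one assumption of that theorem can be deleted.

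Section 2 states the assumptions. Section 3 proves both theorems of Tsao
(2024b), under their original numbers, and compares the argument with the
earlier ones. Section 4 contains some remarks.

\section{Model assumptions}

Consider a regression model with $n$ observations, a fixed number $p$ of
predictors, and parameter $\bb=(\beta_0,\beta_1,\dots,\beta_p)^T$, where the
intercept $\beta_0$ is always included. Let $\bt$ be the true parameter,
$\ell$ the log-likelihood, $\bh$ the maximum likelihood estimator (MLE) of the
full model, and $\lambda(\bb)=2\{\ell(\bh)-\ell(\bb)\}$. Given levels
$\alpha_n\in(0,1)$, let $c_n$ be the $(1-\alpha_n)$th quantile of
$\chi^2_{p+1}$. The confidence region and its radius are
\[
\Cn=\{\bb\in\mathbb{R}^{p+1}:\lambda(\bb)\le c_n\},
\qquad
r_n=\sup_{\bb\in\Cn}\|\bb-\bh\|_2 .
\]
We use the following two assumptions of Tsao (2024b), keeping their labels.
\begin{itemize}
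\item[(A2)] The limit of Wilks (1938) holds: $\lambda(\bt)\dto\chi^2_{p+1}$.
\item[(A3)] The levels are chosen so that $\alpha_n\to0$ and $r_n\pto0$.
\end{itemize}
That paper also requires $\alpha_n$ to be monotone, and assumes (A1), that
$\bh\pto\bt$. We use neither condition.

As an illustration, which the proofs do not depend on, take
$\mathbf{y}\sim N(\mathbf{X}\bt,\sigma^2\mathbf{I})$ with
$\mathbf{X}^T\mathbf{X}/n$ tending to a positive definite matrix. Let
$R=\|\mathbf{y}-\mathbf{X}\bh\|_2^2$, and let $\kappa_n$ be the least
eigenvalue of $\mathbf{X}^T\mathbf{X}$. For large $n$, maximizing over
$\sigma^2$ gives
\[
\lambda(\bb)=n\log\left\{1+\frac{\|\mathbf{X}(\bb-\bh)\|_2^2}{R}\right\},
\qquad
r_n^2=\frac{R}{\kappa_n}\,(e^{c_n/n}-1),
\]
so $\Cn$ is an ellipsoid of the kind used in Tsao (2021). Since
$R/n\pto\sigma^2$ and
$\|\mathbf{X}(\bt-\bh)\|_2^2/\sigma^2\sim\chi^2_{p+1}$, assumption (A2) holds,
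and (A3) holds exactly when $c_n\to\infty$ and $c_n/n\to0$.

\section{Main results}

A vector $\bb$ represents the model $M(\bb)=\{i\ge1:\beta_i\ne0\}$. The true
model is $M^t=M(\bt)$. Its members are the active variables, and its size is
$p^*=|M^t|$. Fix any $b>0$ such that $|\beta^t_i|\ge b$ for all $i\in M^t$.
We write $I\{\cdot\}$ for an indicator.

Since $\alpha_n\to0$, we have $c_n\to\infty$. Thus (A2) gives
$\lambda(\bt)/c_n\pto0$, and so
\begin{equation}
P(\bt\in\Cn)=P\{\lambda(\bt)/c_n\le1\}\to1. \label{cover}
\end{equation}
Next, if $\bt$ and $\bb$ both lie in $\Cn$, then
\begin{equation}
b\,I\{M^t\not\subseteq M(\bb)\}\;\le\;\|\bb-\bt\|_2\;\le\;2r_n. \label{dist}
\end{equation}
The left inequality holds because omitting an active variable causes an error
of at least $b$ in its coordinate. The right one holds because both vectors
are within $r_n$ of $\bh$.

\subsection{Sparse maximum likelihood estimators}

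For $k=0,\dots,p$, the $k$th sparse maximum likelihood estimator $\bh^*_k$ is
the best fit obtainable with $k$ variables. That is, it maximizes $\ell(\bb)$
subject to $|M(\bb)|\le k$. The models $M^*_k=M(\bh^*_k)$ form the maximum
likelihood set. As in Tsao (2024b), the maximizers are taken to exist. Ties
may be broken by any measurable rule.\footnote{Tsao (2024b) treats fitted
coefficients as non-zero and maximizes subject to $|M(\bb)|=k$. For a
continuous likelihood, such a maximizer is also one in our sense, because
these vectors are dense among those with $|M(\bb)|\le k$. The proof of Theorem
\ref{thm2} uses (\ref{feas}) only for $k=p^*$, where it holds under either
definition without continuity.}

For $k\ge p^*$, the vector $\bt$ competes in this maximization, so
$\lambda(\bh^*_k)\le\lambda(\bt)$. Hence
\begin{equation}
\bt\in\Cn\quad\Longrightarrow\quad\bh^*_k\in\Cn\ \mbox{ for all }k\ge p^*.
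\label{feas}
\end{equation}
By (\ref{dist}), the corresponding models all contain $M^t$ when $\bt\in\Cn$
and $2r_n<b$. This event has probability tending to one by (\ref{cover}) and
(A3), which proves the first theorem.

\begin{thm}\label{thm1}
Under (A2) and (A3),
$P(M^t\subseteq M^*_k\mbox{ for all }k=p^*,\dots,p)\to1$.
\end{thm}

\subsection{Constrained minimum criterion}

The CMC estimator $\bh_n$ is a vector with the fewest variables among those
$\bh^*_k$ that lie in $\Cn$. It exists because $\lambda(\bh^*_p)=0$. The CMC
selection is $\hat M_n=M(\bh_n)$.

Suppose $\bt\in\Cn$. By (\ref{feas}), $\bh^*_{p^*}$ is eligible, so
$|\hat M_n|\le p^*$. A model with at most $p^*$ variables that differs from
$M^t$ must omit an active variable. Taking $\bb=\bh_n$ in (\ref{dist})
therefore gives
\begin{equation}
b\,I\{\hat M_n\ne M^t\}\;\le\;\|\bh_n-\bt\|_2\;\le\;2r_n. \label{main}
\end{equation}
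By (\ref{cover}), this holds with probability tending to one. Its right side
tends to zero in probability by (A3), and hence so do the other two terms.
This proves the main theorem.

\begin{thm}\label{thm2}
Under (A2) and (A3), the CMC is consistent for estimation and for selection:
\[
\mbox{(i)}\quad\bh_n\pto\bt,
\qquad\qquad
\mbox{(ii)}\quad P(\hat M_n=M^t)\to1 .
\]
\end{thm}

\subsection{Comparison with earlier proofs}

The shortest earlier argument that we know is the one shared by Theorem 2.1 of
Tsao (2021) and Theorem 2.1 of Tsao (2024a). It first derives estimation
consistency from the consistency of $\bh$. For selection it begins again. It
shows that all vectors in the region converge uniformly to $\bt$, deduces that
the MLE of the true model is the sparsest fit that could lie in the region,
and then bounds the probability that it does lie there. To reach Theorem
\ref{thm2}, that argument also needs coverage at varying levels. Tsao (2024b)
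supplies this as a lemma, proves a second lemma placing the region in a fixed
neighbourhood of $\bt$, and derives Theorem \ref{thm1} by three successive
likelihood comparisons. It then identifies $\bh_n$ with the MLE of the true
model, separately for $p^*=0$ and $p^*\ge1$.

Three elementary facts are common to those proofs and ours: the region covers
$\bt$, omitting an active variable costs a fixed distance, and raising the
likelihood keeps a vector in the region. The simplification comes from two
changes.

First, coverage is also used to locate the region. A small region that
contains $\bt$ is close to $\bt$, so no information about its centre is
needed. This removes (A1) and replaces the uniform convergence argument by a
bound valid for each sample. In fact (A1) follows from the other assumptions,
as one sees by taking $\bb=\bh$ in (\ref{dist}).

Second, the fits are compared directly with $\bt$. One likelihood comparison
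gives the count $|\hat M_n|\le p^*$, and this count turns estimation
consistency into selection consistency. The MLE of the true model never
appears, and there is no need to decide which of the other fits lie in $\Cn$.
Theorem \ref{thm2} does not rely on Theorem \ref{thm1}, and $p^*=0$ needs no
separate treatment.

\section{Concluding remarks}

Inequality (\ref{main}) involves no limit. For every $n$, every level and
every $0<\varepsilon\le b$, it gives
\[
P\big(\hat M_n\ne M^t\ \mbox{ or }\ \|\bh_n-\bt\|_2\ge\varepsilon\big)
\le P(\bt\notin\Cn)+P(2r_n\ge\varepsilon).
\]
At a fixed level $\alpha$, with (A2) and $r_n\pto0$, this recovers the bound
$\liminf_n P(\hat M_n=M^t)\ge1-\alpha$ of Tsao (2024a). When $\alpha_n\to0$,
the form of the limit in (A2) plays no part, since (\ref{cover}) needs only
$\lambda(\bt)=O_p(1)$. Both theorems hold with (A2) weakened to this
condition.

Tsao (2024b) notes that other confidence regions, such as Wald regions, are
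harder to treat because they may cover $\bt$ without containing the MLE of the
true model. This difficulty disappears if the criterion is modified to select
a vector with the fewest variables in the whole region. Coverage then gives
$|\hat M_n|\le p^*$ directly, and (\ref{main}) holds with the diameter of the
region in place of $2r_n$. The modified criterion is therefore consistent in
both senses for any regions whose coverage probability tends to one and whose
diameter tends to zero in probability.

\begin{thebibliography}{9}

\bibitem{akaike} Akaike, H. (1974). A new look at the statistical model
identification. {\em IEEE Transactions on Automatic Control}, 19, 716--723.

\bibitem{donoho} Donoho, D. L. (1988). One-sided inference about functionals
of a density. {\em Annals of Statistics}, 16, 1390--1420.

\bibitem{det} Donoho, D. L., Elad, M. and Temlyakov, V. N. (2006). Stable
recovery of sparse overcomplete representations in the presence of noise.
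{\em IEEE Transactions on Information Theory}, 52, 6--18.

\bibitem{fan} Fan, J. (2014). Features of Big Data and sparsest solution in
high confidence set. In {\em Past, Present, and Future of Statistical
Science}, Chapter 43. CRC Press, Boca Raton.

\bibitem{schwarz} Schwarz, G. (1978). Estimating the dimension of a model.
{\em Annals of Statistics}, 6, 461--464.

\bibitem{t21} Tsao, M. (2021). A constrained minimum method for model
selection. {\em Stat}, e387. arXiv:1911.03873.

\bibitem{t24a} Tsao, M. (2024a). Regression model selection via log-likelihood
ratio and constrained minimum criterion. {\em Canadian Journal of Statistics},
52, 195--211. arXiv:2107.08529.

\bibitem{t24b} Tsao, M. (2024b). Sparse maximum likelihood estimation for
regression models. arXiv:2403.09081. (Theorem numbers and comparisons in the
text refer to the arXiv versions of the three papers by Tsao.)

\bibitem{wilks} Wilks, S. S. (1938). The large-sample distribution of the
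likelihood ratio for testing composite hypotheses. {\em Annals of Mathematical
Statistics}, 9, 60--62.

\end{thebibliography}

\end{document}
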